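# Beyond Parallel Roads: Altruistic Equilibria Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** On parallel roads that follow the fundamental diagram of traffic, the best selfish and altruistic equilibria of human-driven and autonomous vehicles can be computed in polynomial time. The known algorithms search for the set of congested roads and then solve a linear program. We show that each step becomes intractable once routes share roads, even with one origin, one destination and identical lanes. First, suppose that $n$ single-lane roads leave the origin and every route has three roads. For any fixed altruism profile and autonomy level below one, it is NP-hard to find an equilibrium that serves an $n^{-1+\varepsilon}$ fraction of the demand within any fixed polynomial factor of the best latency for the full demand. Serving a $1/n$ fraction is trivial. Second, suppose that the congested roads are given. For one vehicle type, what remains is a convex program. If autonomous vehicles keep a strictly shorter headway than humans, it is NP-hard on routes of at most seven roads, even with a small constant slack in both demand and selfishness.

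## 1 Introduction

Autonomous vehicles give a traffic planner two tools. They follow other cars more closely, which raises road capacity, and their users may accept routes slower than the quickest one. Bıyık, Lazar, Pedarsani and Sadigh [1] combined these effects in a model where a congested road has both low flow and high latency. On $N$ parallel roads, they compute a best selfish equilibrium in $O(N^4)$ time and a best altruistic equilibrium in $O(|K|N^5)$ time, where $|K|$ is the number of altruism levels. They leave more complex networks as a future direction.

A planner facing such a network might settle for less than an optimum. It could accept a higher latency, turn away some demand, or let drivers be slightly out of equilibrium. *How much of the guarantee for parallel roads can be kept when routes share roads?*

The algorithms of [1] have two steps: deciding which roads are congested, and distributing the two vehicle types over the roads. We prove a separate lower bound for each. Our key observation for the second is that mixed traffic conserves two different quantities at a junction, the number of vehicles and the road space they take. Capacities constrain only the second, while latencies depend on both. This lets a network impose nonlinear constraints on its own flows.

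Our contributions are as follows:

- For any fixed altruism profile and autonomy level below one, we show that the latency of the best equilibrium is NP-hard to approximate within any polynomial factor. This holds even if only an $n^{-1+\varepsilon}$ fraction of the demand is served, where $n$ single-lane roads leave the origin. The exponent $-1$ is optimal.
- When the two headways differ, we show that finding an equilibrium with a small constant slack is NP-hard even if the congested roads are given. With one vehicle type, this step is convex.
- When the two headways differ, we construct networks whose equilibrium latencies reproduce any compact set defined by non-strict rational polynomial inequalities. With one vehicle type, there are finitely many equilibrium latency vectors.

All proofs are in the supplementary materials (Section 5).

**Related work.** Krichene et al. [3] solved the problem on parallel roads for one vehicle type. The journal version [2] of [1] allows multiple lanes and keeps the network parallel. Lazar et al. [4] formulate the best equilibrium of a cell transmission model on a general network. They describe it as computationally difficult and solve it for parallel paths with one bottleneck each. We know of no published hardness proof for the model of [1].

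More is known when latency increases with flow. Mixed-autonomy equilibria then always exist [5], although multiclass equilibria with class-specific costs are PPAD-hard to compute [6]. Roughgarden [7] proved strong inapproximability for choosing which roads to delete, and jams play a similar role in our first reduction. With increasing latencies and one vehicle type, however, an equilibrium for half the demand costs no more than the optimum for the full demand [8]. Our first bound survives a far larger reduction in demand.

Our second construction borrows two ideas from work on the existential theory of the reals: expressing squares through inversions [9], and confining variables to tiny ranges [10]. Universality statements such as Theorem 3 go back to Mnëv [11]. Proposition 1 is the potential argument of Beckmann et al. [12] with the curvature reversed.

## 2 Model and Problem Statement

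**Traffic Flow on Mixed-Autonomy Roads.** We use the road model of [1], with lanes as in [2]. All lanes have the same free-flow speed $v^f$, jam density $\rho^{\max}$, human headway $h$ and autonomous headway $\bar h\le h$. Vehicles have length $L$. These parameters enter through two constants, which we take to be fixed and rational:

$$\sigma=\frac{\bar h+L}{h+L}\in(0,1],\qquad \mu=\rho^{\max}(h+L)\ge 1 .$$

We measure flow in units of $v^f/(h+L)$, the capacity of a lane of human drivers. Road $e$ has $b_e$ lanes and free-flow latency $a_e>0$, and carries human flow $x_e$ and autonomous flow $y_e$. Its *total flow* is $z_e=x_e+y_e$ and its *load* is $w_e=x_e+\sigma y_e$, so $w_e\le z_e\le w_e/\sigma$. In these units, the capacity constraint and latency function of [1, 2] read

$$w_e\le b_e,\qquad \ell_e=a_e+s_e\,\frac{\mu a_e(b_e-w_e)}{z_e}. \tag{1}$$

Here $s_e=1$ if the road is congested, which requires $z_e>0$. In free-flow, $s_e=0$ and $\ell_e=a_e$. We call $\ell_e-a_e$ the *excess* of the road. A *full* road, meaning one with $w_e=b_e$, has no excess in either regime.

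**Demonstrative Example.** Consider two routes. The first is a single-lane road with free-flow latency $T$. The second is a single-lane road with free-flow latency $1$, followed by a two-lane road with free-flow latency $a<T-1$. A demand of total load $2$ fills both single-lane roads, so capacity determines every load. For the routes to be equally quick, the two-lane road must be congested, and its autonomous flow $y$ must satisfy

$$1+a+\frac{\mu a}{1+(1-\sigma)y}=T .$$

If $\sigma<1$, this road acts as a *meter*: its length prescribes how many autonomous vehicles pass through it.

**Network Objectives.** A network is a directed multigraph of roads with an origin $O$ and a destination $D$. A route is a path from $O$ to $D$, and its latency is the sum of its road latencies. A *feasible routing* assigns the demands $(\bar x,\bar y)$ to routes and chooses the regimes $s_e$, subject to (1). We write $\hat\ell_0$ for the latency of a quickest route, used or not.

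In a *Nash Equilibrium (NE)*, all vehicles take quickest routes. An *altruism profile* divides the autonomous users into finitely many groups with levels $\kappa_j\ge1$. In an *Altruistic Nash Equilibrium (ANE)*, humans take quickest routes and group $j$ takes routes of latency at most $\kappa_j\hat\ell_0$. Every NE is an ANE. As in [1], a *best-case* equilibrium is one of minimum total latency.

## 3 Main Results

We treat the two steps of the algorithms of [1] in turn.

**Definition 1.** The *pattern* of a routing records, for each road, whether it is empty, used in free-flow, or congested.

**Finding the Congested Roads.** On parallel roads, the pattern of a best-case equilibrium can be found in a short list. With three roads per route, even a very weak guarantee is out of reach.

**Theorem 1.** *Fix $\varepsilon>0$, an integer $R\ge1$, a rational autonomy level $\alpha\in[0,1)$ and an altruism profile. Consider networks of single-lane roads in which every route has three roads, and let $n$ be the number of roads leaving $O$. Given such a network, a demand with $\bar y/(\bar x+\bar y)=\alpha$ and a number $T$, it is NP-hard to distinguish between the following cases:*

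1. *there is an NE for $(\bar x,\bar y)$ with latency $T$;*
2. *every ANE, for any demand with human flow at least $n^{-1+\varepsilon}\bar x$, has $\hat\ell_0>n^RT$.*

*The number of roads and the free-flow latencies can be taken to be integers bounded by a polynomial in $n$.*

*Remark 1.* The fraction cannot be lowered to $1/n$. A feasible demand has load at most $n$, so a $1/n$ fraction of it fits in free-flow on a shortest route. This is an NE with the smallest possible latency. Unless P = NP, no polynomial-time algorithm therefore improves on using a single route by a factor $n^\varepsilon$ in the worst case.

**Distributing the Vehicles.** Theorem 1 includes purely human traffic. In that case the difficulty lies in the pattern, since the remaining step is convex.

**Proposition 1.** *Suppose $\bar x=0$, $\bar y=0$ or $\sigma=1$, so that $w_e=\theta z_e$ for a constant $\theta$. Fix the pattern of an NE in any network. Over feasible flows that meet the demand and avoid the empty roads, maximize the concave function*

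$$\Phi(z)=\sum_e a_ez_e+\sum_{e\ \mathrm{congested}}\mu a_e\,(b_e\ln z_e-\theta z_e).$$

*Every maximizer is an NE, and all NE with this pattern have the same road latencies as the maximizers. In particular, a network with $N$ roads has at most $3^N$ NE latency vectors.*

On parallel roads, the linear program of [1] handles the second vehicle type. We show that this has no counterpart on other networks, even approximately.

**Definition 2.** A *$\delta$-equilibrium* is a feasible routing of between $(1-\delta)\bar x$ and $\bar x$ human flow, and between $(1-\delta)\bar y$ and $\bar y$ autonomous flow, in which humans take routes of latency at most $(1+\delta)\hat\ell_0$. Autonomous vehicles may take any route.

Every NE is a $\delta$-equilibrium, whatever the altruism profile. We call a network *shallow* if it is acyclic, its routes have at most seven roads, its roads have at most four lanes, and its free-flow latencies lie in $[1/(1+\mu),\,9+\mu]$.

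**Theorem 2.** *Let $\sigma<1$. There is a constant $\delta>0$, depending only on $\sigma$ and $\mu$, with the following property. Given a shallow network, a demand and a pattern, it is NP-hard to distinguish between the following cases:*

1. *there is an NE with the given pattern;*
2. *there is no $\delta$-equilibrium with any pattern.*

The construction has three ingredients:

1. Each variable is a *ring* of roads whose loads can shift in only one way.
2. Each inequality is a *trunk* route whose meter admits a prescribed supply of autonomous vehicles.
3. Each term is a *tap*, where a ring crosses a trunk and exchanges human drivers for autonomous vehicles. The inequality holds exactly when the supply does not run out.

**Equilibria Can Take Any Shape.** The same construction describes exact equilibria. Recall that $\exists\mathbb R$ is the class of problems reducible to deciding whether a polynomial system has a real solution. It contains NP.

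**Theorem 3.** *Let $\sigma<1$, and let $S\subset\mathbb R^r$ be a compact set defined by finitely many non-strict polynomial inequalities with rational coefficients. There are a shallow network and a demand such that, for every altruism profile:*

1. *every ANE is a best-case NE;*
2. *the set of ANE latency vectors is homeomorphic to $S$, by a map that is rational over $\mathbb Q$ in both directions.*

*Moreover, the exact version of Theorem 2, with $\delta=0$, is $\exists\mathbb R$-hard.*

## 4 Discussion

**Summary.** The algorithms of [1] use the parallel structure twice, and neither use can be removed in general unless P = NP. The choice of congested roads is hard even after almost all demand is discarded. Once that choice is made, any fixed difference in headways turns a convex problem into one that is hard with constant slack.

**Limitations and Future Directions.** We apply the static road model of [1] to each road separately, so queues do not spill back across junctions. Theorem 1 uses exactly selfish humans and severe jams on short roads. Theorem 2 needs neither, but its instances have a low autonomy level and demand at the capacity of the network. Its constant $\delta$ is small, and we do not estimate it. Finding the largest hard $\delta$ as a function of $\sigma$ would show what accuracy a planner can hope for. We also do not address planar networks.

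## 5 Supplementary Materials

We first prove the results of Section 3, and then illustrate Theorem 3 with two case studies.

### 5.1 Proof of Theoretical Results

We use three known results.

- **(A)** [13] For every $\varepsilon>0$, given an $n$-vertex graph and an integer $k\ge1$, it is NP-hard to distinguish whether its independence number is at least $k$ or at most $k/n^{1-\varepsilon}$.
- **(B)** [14] Consider 3CNF formulas with three distinct variables per clause and five occurrences of each variable. For some $\gamma^*\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma^*$ fraction of the clauses.
- **(C)** [9] It is $\exists\mathbb R$-hard to decide whether equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ have a common solution with all variables in $[1/2,2]$.

**Proof of Theorem 1.** Take an instance $(G,k)$ of (A) with parameter $\varepsilon/2$ and vertices $1,\dots,n$. Let $\kappa$ be the largest altruism level, and set

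$$\Lambda=\lceil 8n\mu\rceil,\qquad T=(n+1)\Lambda+2,\qquad B=2+\lceil \kappa n^R(n+2)/\sigma\rceil .$$

A *bundle* consists of $B$ identical parallel roads. For each vertex $i$, create two *gates* $O\to u_i$ and $v_i\to D$ with free-flow latency $1$, and a *main* bundle $u_i\to v_i$ with free-flow latency $(n+1)\Lambda$. For each ordered pair $(i,j)$ of adjacent vertices, create a *cross* bundle $u_i\to v_j$ with free-flow latency $i\Lambda$. We write $(i,j)$ for a route through $u_i$ and $v_j$. The total demand is $k/2$, at autonomy level $\alpha$.

*Large independent set.* Let $I$ be a maximal independent set with $|I|\ge k$. For $i\notin I$, let $f(i)$ be its smallest neighbor in $I$. Give the gate $O\to u_i$ excess $(n+1-i)\Lambda$ and the gate $v_i\to D$ excess $(n+1-f(i))\Lambda$. Leave all other roads in free-flow. Every route then has latency at least $T$:

- A main route $(i,i)$ does, with equality if $i\in I$.
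- A cross route $(i,j)$ with $i\notin I$ does, with equality if $j\in I$.
- A cross route $(i,j)$ with $i\in I$ has $j\notin I$, and its latency is $T+(i-f(j))\Lambda\ge T$.

We realize these latencies with autonomy level $\alpha$ on every route. Put $\theta=1-\alpha+\sigma\alpha$. By (1), a gate with excess $\lambda\ge\Lambda$ needs flow $\mu/(\lambda+\mu\theta)\le1/(8n)$. For $i\notin I$, supply its two gates along the routes $(i,f(i))$ and $(f(i),i)$. Each of these has latency $T$ and contains only one congested gate.

These flows total at most $1/4$. Divide the remaining demand equally among the main routes of $I$. No road carries more than $3/4$, so this is an NE with latency $T$.

*Small independence number.* Let $G$ have independence number $\iota\le k/n^{1-\varepsilon/2}$, and consider an ANE with $\hat\ell_0\le n^RT$.

Every bundle contains a road without excess. Otherwise all its roads carry flow. Their total load is at most $1$, so one has load at most $1/B$. By (1), the excess of that road is at least $\Lambda\mu\sigma(B-1)>\kappa n^RT$, which no user accepts. It follows that humans incur no excess in bundles.

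Call a gate *jammed* if its excess is greater than $\Lambda/4$. Its flow is then below $4\mu/\Lambda$, so the jammed gates together carry at most $1$.

A human route with no jammed gate, whose bundle has free-flow latency $j\Lambda$, has latency in $[j\Lambda+2,\ j\Lambda+2+\Lambda/2]$. These intervals are disjoint, and all human routes have latency $\hat\ell_0$. Thus all such routes share one value of $j$.

- If $j\le n$, they all use the gate $O\to u_j$, and carry human flow at most $1\le\iota$.
- If $j=n+1$, they are main routes and $\hat\ell_0\ge T$. Their vertices are independent in $G$, since an edge between two of them would give a route of latency at most $n\Lambda+2+\Lambda/2<T$. They carry human flow at most $\iota$.

The total human flow is therefore at most $\iota+1\le 2\iota\le 4n^{-1+\varepsilon/2}\,\bar x/(1-\alpha)$. For large $n$, this is less than $n^{-1+\varepsilon}\bar x$. ∎

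**Proof of Proposition 1.** Let $z^*$ be an NE with the given pattern, and let $\pi(u)$ be the latency of a quickest path from $O$ to $u$. Every used road $e=(u,v)$ has

$$\frac{\partial\Phi}{\partial z_e}(z^*)=\ell_e=\pi(v)-\pi(u).$$

For any competing flow $z$, the difference $z-z^*$ is a circulation on the used roads, so $\nabla\Phi(z^*)\cdot(z-z^*)=0$. By concavity, $z^*$ is a maximizer.

The function $\Phi$ is strictly concave in the congested coordinates, so all maximizers agree on them and induce the same latencies. Under these latencies, every route made of used roads is a quickest route. Hence every maximizer is an NE. Finally, there are at most $3^N$ patterns. ∎

Theorems 2 and 3 need a construction and four lemmas. From now on $\sigma<1$, and $\varepsilon$ is a rational parameter, unrelated to that of Theorem 1, with $0<\varepsilon\le(1-\sigma)/100$.

**Systems of Inequalities.** A *quadratic system* has variables $X_i\in[-1,1]$, rational linear inequalities in at most three variables, and equations $X_j=X_i^2$. Define

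$$\psi(\xi)=2\xi-1+\frac{1-\xi^2}{1+\varepsilon\xi}=2\xi-\frac{\xi(\xi+\varepsilon)}{1+\varepsilon\xi}.$$

A *road system* also has variables in $[-1,1]$. Each of its inequalities bounds a sum of one to three terms, in distinct variables, from above by a constant $\gamma_0\in[-1,1]$. A term is either $\gamma\xi$ with $0<|\gamma|\le1$, or $\pm\psi(\xi)$.

**Lemma 1.** *A quadratic system can be converted in polynomial time to a road system such that:*

1. *their solutions correspond bijectively, by maps that are rational over $\mathbb Q$;*
2. *all solutions of the road system have coordinates in $[-\varepsilon,\varepsilon]$;*
3. *every variable $\xi$ occurs in a term $\psi(\xi)$.*

*The number of inequalities is linear in the number of original variables and constraints, and does not depend on $\varepsilon$.*

*Proof.* Substitute $\xi_i=\varepsilon X_i$, impose $\pm\xi_i\le\varepsilon$, and rescale the linear inequalities. Replace each equation $X_j=X_i^2$ by the following equations in four new variables, each written as two inequalities:

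$$\zeta_1=-\xi_i,\qquad \zeta_2=-\varepsilon^2\xi_j,\qquad \zeta_3=\psi(\xi_i)+\psi(\zeta_1),\qquad \zeta_4=\psi(\zeta_2),$$

$$\tfrac{\varepsilon}{2}\zeta_3=(1-2\varepsilon)\zeta_2+\varepsilon\zeta_4 .$$

The first four determine the new variables and place them in $[-\varepsilon,\varepsilon]$. For the last, let $J(\xi)=\xi/(1+\varepsilon\xi)$, which is injective on $[-1,1]$. Direct calculation gives

$$(1-2\varepsilon)\xi+\varepsilon\psi(\xi)=(1-\varepsilon^2)J(\xi),\qquad J(\xi)+J(-\xi)=2J(-\varepsilon\xi^2).$$

The last equation therefore says $J(-\varepsilon\xi_i^2)=J(-\varepsilon^2\xi_j)$, which is equivalent to $X_i^2=X_j$. Finally, add $\psi(\xi)\le1$ for every variable. This holds throughout $[-\varepsilon,\varepsilon]$. ∎

**The Network.** Take a road system from Lemma 1, with $m$ inequalities. Set

$$Z=3(1+4\varepsilon),\qquad \Delta=2\mu/Z,\qquad T=9+\mu .$$

Give each term a sign $\omega\in\{\pm1\}$ and parameters $\beta,c$:

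- for $\gamma\xi$, take $\omega=\operatorname{sgn}\gamma$, $\beta=0$ and $c=\varepsilon|\gamma|$;
- for $\omega\psi(\xi)$, take $\beta=\omega\varepsilon$ and $c=2\varepsilon$.

With $\tau=\omega\xi$, the *withdrawal* of the term is

$$W=\frac Z4\left(c(1+\tau)+\beta\,\frac{1-\tau^2}{1+\beta\tau}\right)=\frac Z4\bigl(c+\beta+\varepsilon\cdot(\text{value of the term})\bigr).$$

Summing over the terms of an inequality, we see that it is equivalent to

$$\sum W\le U,\qquad\text{where } U=\frac Z4\Bigl(\varepsilon\gamma_0+\sum(c+\beta)\Bigr). \tag{2}$$

Note that $|U|\le10\varepsilon$.

Color the variables with $1,\dots,\chi$ so that variables in a common inequality have different colors. List the terms of each inequality by increasing color, and arrange the terms of each variable in a cyclic order.

The network consists of the components below, with lane counts in parentheses. The $i$-th term of an inequality is attached at node $t_i$ of its trunk. Every node other than the nodes $q$ has a *nominal time* $\pi^\circ$, with $\pi^\circ(O)=0$ and $\pi^\circ(D)=T$.

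| Component | Roads | Nominal times |
|---|---|---|
| $m$ direct roads | $O\to D$ (1) | |
| A trunk for each inequality, with $j$ terms | $O\to g$ (1); the meter $g\to t_1$ (2); $t_1\to\dots\to t_j\to D$ (1 each) | $g$: $1$; $\ t_i$: $2+i$ |
| A tap for each term, attached at $t$ | $O\to p$, $O\to p'$, $q'\to D$ (3 each); $e_0=(p,t)$, $e_1=(t,q)$, $e_2=(p',q)$ (2 each); $e_3=(q,q')$ (4) | $p$: $1$; $\ p'$: $\pi^\circ(t)+2\beta$; $\ q'$: $\pi^\circ(t)+2+\beta+\Delta$ |
| A link from each tap $i$ of a variable to the next | $p_i^-\to r_i$, $p_{i+1}^+\to r_i$ (2 each); $r_i\to D$ (3) | $r_i$: $6$ |

Here $(p^+,p^-)$ denotes $(p,p')$ if $\omega=1$, and $(p',p)$ otherwise. The *ring* of a variable consists of the nodes $p,p',t,q,q',r$ of its taps and links.

Roads $e_1,e_2,e_3$ have free-flow latencies $1+\beta$, $1-\beta$ and $1$. The free-flow latency of any other road is the difference of the nominal times of its ends, with two exceptions. On a meter and on $e_0$, we multiply this difference by $\nu/(\nu+\mu)$, where

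$$\nu=1+U\ \text{ on a meter},\qquad \nu=\tfrac Z2(2+\beta-c)\ \text{ on } e_0 .$$

By (1), the latency of such a road equals the nominal difference exactly when the road is congested and

$$z_e=\nu\,(2-w_e). \tag{3}$$

The network is shallow. Let $Q\le20m$ be the number of lanes leaving $O$, which is $2m$ plus six per tap. The demand is

$$\bar y=\frac{100m\varepsilon}{1-\sigma},\qquad \bar x=Q-\sigma\bar y ,$$

so its load is $Q$. In the *prescribed pattern*, all roads are used, and the congested ones are the meters and the roads $e_0,\dots,e_3$.

Call a road *rigid* if it leaves $O$, enters $D$ or belongs to a trunk. Its *nominal load* is $1$ for a meter and $b_e$ otherwise. Its *deficit* is its nominal load minus its load. Deficits are nonnegative, since each meter is fed by a single lane.

**Lemma 2.** *In a feasible routing of total load at least $(1-\delta)Q$, the deficits sum to at most $(\chi+2)\delta Q$.*

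*Proof.* For $0\le j\le\chi$, let $V_j$ contain $O$, all nodes $g$, and the rings of color at most $j$. No road enters $V_j$, because colors increase along trunks. The roads leaving $V_j$ are the direct roads, one road of each trunk, and two three-lane roads per tap. The latter enter $D$ if the tap lies in $V_j$, and leave $O$ otherwise.

All these roads are rigid, and their nominal loads sum to $Q$. Their deficits therefore sum to at most $\delta Q$. The same holds for the roads leaving $\{O\}$, and every rigid road leaves one of these $\chi+2$ sets. ∎

The *reading* of a variable in a routing is $\omega(2w_{e_2}-3)$, evaluated at one designated tap of its ring. The *neighborhood* of an inequality consists of its node $g$, the rings of its variables, and all roads incident to these nodes.

**Lemma 3.** *Consider nonnegative flows on the neighborhood of an inequality that obey (1) and are conserved at its nodes. Suppose its rigid roads have no deficit. Suppose also that there are numbers $\pi$, with $\pi(O)=0$ and $\pi(D)=T$, such that each of its roads $e=(u,v)$ has $\ell_e=\pi(v)-\pi(u)$. Then the readings lie in $[-1,1]$ and satisfy the inequality. In each tap of the inequality, $e_1$ and $e_2$ have excess $\lambda$ and $e_3$ has excess $\Delta-\lambda$, where $\tau$ is $\omega$ times the reading and*

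$$\lambda=\Delta\,\frac{1+\beta\tau}{2+\beta\tau}. \tag{4}$$

*Proof. Loads.* Consider any tap in one of the rings. The trunk roads entering and leaving $t$ both have load $1$, and $e_3$ has load $3$. Since $e_1$ and $e_2$ have two lanes each, there is a $\tau\in[-1,1]$ with

$$w_{e_0}=w_{e_1}=\frac{3-\tau}2,\qquad w_{e_2}=\frac{3+\tau}2. \tag{5}$$

Write $\xi^{(i)}=\omega\tau$ for tap $i$ of the ring. Then $p_i^\pm$ sends load $(3\pm\xi^{(i)})/2$ into its link. Node $r_i$ receives load $3$, so $\xi^{(i)}=\xi^{(i+1)}$. All these numbers thus equal the reading.

*Latencies.* Now consider the trunk and taps of the given inequality. Full roads have no excess, so $\pi=\pi^\circ$ at $g$, at the nodes $t_i$, and at $p,p',q'$. By (3), the meter has total flow $1+U$, and

$$z_{e_0}=\frac Z4(2+\beta-c)(1+\tau). \tag{6}$$

Roads $e_1$ and $e_2$ have the same excess $\lambda=\pi(q)-\pi^\circ(t)-1-\beta$, and $e_3$ has excess $\Delta-\lambda$. Hence $0\le\lambda\le\Delta$. By (1) and $z_{e_3}=z_{e_1}+z_{e_2}$,

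$$\lambda z_{e_3}=\mu(1+\beta\tau)\ \text{ if }\lambda>0,\qquad (\Delta-\lambda)z_{e_3}=\mu\ \text{ if }\lambda<\Delta .$$

If $\lambda=0$ or $\lambda=\Delta$, these give $z_{e_3}\le Z(1+\varepsilon)/2<3=w_{e_3}$, which is impossible. So both equations hold, and (4) follows. Substituting into (1) yields

$$z_{e_1}=\frac Z4(1+\beta)(1+\tau)\frac{2+\beta\tau}{1+\beta\tau},\qquad z_{e_2}=\frac Z4(1-\beta)(1-\tau)\frac{2+\beta\tau}{1+\beta\tau}. \tag{7}$$

*Vehicle counts.* The identity

$$\frac{(1+\beta)(1+\tau)}{1+\beta\tau}=1+\tau+\beta\,\frac{1-\tau^2}{1+\beta\tau}$$

shows that $z_{e_1}-z_{e_0}=W$. The last road of the trunk therefore has total flow $1+U-\sum W$. This is at least its load, which is $1$, and (2) follows. ∎

**Lemma 4.** *Every solution of the road system is the vector of readings of an NE with latency $T$ and the prescribed pattern.*

*Proof.* Give the rigid roads their nominal loads. Define the other loads by (5) and conservation, with $\tau=\omega\xi$. They are feasible and at least $1$.

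Next we define total flows. Use (6) and (7) on $e_0,e_1,e_2$, use $1+U$ on the meters, and put $z_e=w_e$ on the links. Conservation determines $z$ on all other roads except the direct ones. We now bound the *surplus* $z_e-w_e$.

By Lemma 1, $|\tau|\le\varepsilon$. Thus $w_{e_0}$ and $w_{e_2}$ lie in $\frac32[1-\varepsilon/3,\,1+\varepsilon/3]$, while $z_{e_0}$ and $z_{e_2}$ lie in $\frac Z2[1-3\varepsilon,\,1+3\varepsilon]$. Since $Z/2=\frac32(1+4\varepsilon)$ and $\varepsilon\le1/100$, both surpluses lie in $[0,12\varepsilon]$.

Each withdrawal is nonnegative, because $c\ge2|\beta|$ and $|\tau|\le\varepsilon$. By (2), the surplus on each trunk road lies in $[0,U]\subseteq[0,10\varepsilon]$, and each $W\le10\varepsilon$. By conservation, all surpluses defined so far lie in $[0,34\varepsilon]$. Those on roads leaving $O$ total at most $(10+3\cdot24)m\varepsilon=82m\varepsilon$.

Give the direct roads equal surpluses that raise this total to $100m\varepsilon$. Every surplus now lies in $[0,100\varepsilon]$. Set

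$$y_e=\frac{z_e-w_e}{1-\sigma}\in[0,1],\qquad x_e=w_e-\sigma y_e>0 .$$

These are conserved flows of values $\bar y$ and $\bar x$, with loads $w_e$ and total flows $z_e$. Extend $\pi^\circ$ by $\pi^\circ(q)=\pi^\circ(t)+1+\beta+\lambda$, with $\lambda$ from (4). Under the prescribed pattern, equations (1), (3) and (7) show that each latency is the difference of $\pi^\circ$ across the road. Every route thus has latency $T$. ∎

**Proof of Theorem 2.** Take a formula from (B) with $M$ clauses. Impose $X_i=X_i^2$ for each variable. For each clause, require its literals, written as $X_i$ or $1-X_i$, to sum to at least $1$. Apply Lemma 1 and build the network. If the formula is satisfiable, Lemma 4 gives an NE with the prescribed pattern.

For the converse, define the *region* of a clause as the union of the neighborhoods of its own inequality and of the inequalities that make its three variables Boolean. Variables occur boundedly often, so there is an absolute constant $C\ge1$ such that:

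- $M\le m\le CM$, and a greedy coloring has $\chi\le C$;
- each region has at most $C$ roads, and each road lies in at most $C$ regions.

Consider a $\delta$-equilibrium, and let $\delta\le\eta\le1/2$. Call a road *bad* if it is rigid with deficit above $\eta$, or if it has load at least $1/2$ and no human flow. Set variable $i$ to true if the reading of $\xi_i$ is at least $\varepsilon/2$.

*Claim.* For each $\varepsilon$ there is an $\eta>0$, independent of the formula, with the following property. If some direct road is not bad, then every clause whose region has no bad road is satisfied.

Suppose not, and take counterexamples with $\eta\to0$. For fixed $\varepsilon$, there are finitely many regions up to isomorphism, counting their parameters, designated taps and regimes $s_e$. We may assume that all counterexamples have the same one.

Every road of the region has load at least $1-\eta$. This is clear for rigid roads and for $e_3$. Every other road shares a load of at least $3-\eta$ with one two-lane road. Hence all roads of the region carry humans, and their latencies are bounded by (1).

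Let $\pi(u)$ be the latency of a quickest path from $O$ to $u$. Along a human route, the nonnegative quantities $\ell_e-\pi(v)+\pi(u)$ sum to at most $\delta\hat\ell_0$. The direct road that is not bad carries humans, and its latency tends to $T$. So $\pi(D)=\hat\ell_0$ tends to $T$, and these quantities tend to zero on the region.

The flows, latencies and values of $\pi$ on the region are bounded, so a subsequence converges. Its limit satisfies the hypotheses of Lemma 3 for each inequality defining the region. By the calculation in Lemma 1, the limiting readings of the clause's variables are $\varepsilon X_i$, where the $X_i$ are Boolean and satisfy the clause. Late in the subsequence, rounding recovers these values. This contradiction proves the claim.

It remains to count bad roads. By Lemma 2, at most $20(C+2)\delta m/\eta$ are of the first kind. A road of the second kind has $y_e\ge1/2$. Routes have at most seven roads, so $\sum_ey_e\le7\bar y$, and there are at most $1400m\varepsilon/(1-\sigma)$ such roads.

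Choose $\varepsilon$ so that the second count is below $\gamma^*M/(2C)$. Take $\eta$ from the claim. Then choose $\delta\le\eta$ so that the first count is also below $\gamma^*M/(2C)$. These choices depend only on $\sigma$ and $\mu$.

There are now fewer than $m$ bad roads, so some direct road is not bad. Fewer than $\gamma^*M$ regions contain a bad road, so the assignment violates fewer than $\gamma^*M$ clauses. A negative instance of (B) therefore has no $\delta$-equilibrium. ∎

**Proof of Theorem 3.** Scale $S$ by a rational factor into $[-1,1]^r$. Scale each defining polynomial so that the absolute values of its coefficients sum to at most $1$. Introduce variables for its monomials and partial sums, computing products by

$$XY=\Bigl(\frac{X+Y}2\Bigr)^2-\Bigl(\frac{X-Y}2\Bigr)^2 .$$

This gives a quadratic system whose solutions correspond to the points of $S$. All new variables are polynomials in the original ones and stay in $[-1,1]$. Apply Lemma 1, and build the network with $\varepsilon=(1-\sigma)/(100m)$, so that $\bar y=1$.

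Consider any $0$-equilibrium; this includes every ANE. By Lemma 2, there are no deficits. Every road then has load at least $1$, as in the preceding proof. The network is acyclic, so $\sigma y_e\le\sigma\bar y<1$, and every road carries humans. Every road thus lies on a quickest route, and $\ell_e=\pi(v)-\pi(u)$ for the quickest-path latencies $\pi$. The direct roads are full, so $\pi(D)=T$. Hence every $0$-equilibrium is an NE with latency $T$, which proves the first statement.

By Lemmas 3 and 4, the readings of these equilibria are exactly the solutions of the road system. The latencies of $e_1,e_2,e_3$ are rational functions of the readings by (4), and all other latencies are the nominal differences. Conversely, each variable has a tap for a term $\psi(\xi)$, where (4) gives

$$\varepsilon\xi=\frac{2\lambda-\Delta}{\Delta-\lambda}.$$

No denominator vanishes, so both maps are continuous. With Lemma 1, this proves the second statement.

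Finally, halving the variables in an instance of (C) and using the product identity gives a quadratic system in polynomial time. If it has a solution, the resulting network has an NE with the prescribed pattern. Otherwise, the network has no $0$-equilibrium. ∎

### 5.2 Case Studies

On parallel roads, every road latency in a best-case NE equals one of the free-flow latencies, and the latency vector is unique [1, Theorem 1]. For $\sigma<1$, both properties fail on shallow networks.

**Latencies may have arbitrary algebraic degree.** Let $S$ consist of one real algebraic number, described by its minimal polynomial and a rational isolating interval. The network of Theorem 3 has rational data and a unique equilibrium latency vector. The entries of this vector generate the same field as the chosen number. In particular, they need not be expressible by radicals.

**Best-case equilibria may have arbitrary topology.** A finite simplicial complex is described by $X\ge0$, $\sum_iX_i=1$, and $\prod_{i\in F}X_i=0$ for each non-face $F$. By Theorem 3, it is homeomorphic to the set of best-case latency vectors of some shallow network. By Proposition 1, that set is finite for every network with one vehicle type.
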